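\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Aggregation in Factorisable Multitask Quantile Regression}
\author{Claude}
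\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask quantile regression with level dependent factors describes each asset in a pool, whereas risk is usually borne by portfolios. We determine when the portfolios follow a linear quantile model too. For conditionally independent responses with regular densities, and without any moment condition, this happens in exactly two cases: all responses share one scale factor, or all responses are Cauchy. Outside the Cauchy case, the number of factors can therefore change by at most one across quantile levels. The proof also shows that two nondegenerate independent risks, not assumed to have the same law, have additive value-at-risk for all long positions and all levels only if both are Cauchy. When the copula may depend on the covariates, the tails matter in a different way. Gaussian responses with non-proportional scales do not aggregate under any copula. Student responses with arbitrarily many finite moments do so under a suitable copula, locally in the covariates, for every choice of scale factors.
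\end{abstract}

\noindent{\bf KEY WORDS:} Factor model; quantile regression; aggregation; value-at-risk; Cauchy distribution.\\
{\bf JEL:} C21, C38, C43, C46, G17.

\section{Introduction}

Conditional quantiles of many responses are needed whenever the downside risk of a large pool of assets is monitored. Chao, H\"ardle and Yuan (2021), henceforth CHY, model these quantiles jointly. Given covariates $\bx\in\R^p$, the $\tau$-quantile of the $j$th component of $\bY\in\R^m$ is
\begin{align}
q_j(\tau|\bx)=\sum_{k=1}^{r_\tau}\Psi_{\tau,kj}f_k^\tau(\bx)=\bx^\top\bG_{\tau,*j},\qquad j=1,\dots,m,\label{eq:model}
\end{align}
where the factors $f_k^\tau$ are linear and $r_\tau=\rank(\bG_\tau)$. What sets \eqref{eq:model} apart from reduced rank regression for the mean is that the factors, and their number, may change with $\tau$. The same freedom is central to the latent factor models of Chen, Dolado and Gonzalo (2021).

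A reduced rank regression that holds for the assets holds for every portfolio $\bw^\top\bY$. For quantiles this is an additional hypothesis. Yet linear quantile regressions are fitted to stocks and to indices alike, and the directional approach of Kong and Mizera (2012) fits one to every linear combination of the responses. Marginal quantile regressions may also be joined by a copula (Alexander, Han and Meng, 2023), which then determines all portfolio quantiles. For GARCH models, the corresponding aggregation problem was studied by Nijman and Sentana (1996). For \eqref{eq:model} we ask: \emph{how much can the factors depend on the quantile level, if the portfolios are to follow a linear quantile model as well?}

Our main result answers this question for conditionally independent responses. Either all responses are location-scale with one common scale, or all are Cauchy. We impose no moment condition, because heavy tails are a principal reason for using \eqref{eq:model}. With finite means, a short convexity argument suffices. It extends to any fixed copula with full support and shows that the misspecification need not diversify away. Without means that argument fails. We then perturb one response by a small position in another, average over the size of the position to obtain a singular integral equation, and solve that equation. Finally, we let the copula vary with the covariates. This does not help for light-tailed location-scale responses, but it permits any number of scale factors for Student responses.

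The closest earlier results concern additivity of value-at-risk, without covariates. Imamura and Kato (2025) show that integrable risks have subadditive quantiles at all levels only if they are comonotone; see Hu and Kang (2026) for the consequences of additivity in forecasting. Mohammed (2025) removes integrability for one-sided risks and observes that it cannot be removed for two-sided ones. Chen, Lin and Wang (2026) study superadditivity under all positive weights. Theorem \ref{thm:cauchy} below identifies the case of equality for an arbitrary independent pair. Our requirement of linearity does not prescribe the coefficients of a portfolio, so most of the work lies in reducing it to additivity. A second connection is with sliced Wasserstein geodesics, which are the curves of distributions along which all projected quantiles are affine (Kitagawa and Takatsu, 2023). Hopper (2024) gave the first examples other than translations and dilations, each distribution being supported in at most three dimensions. Theorem \ref{thm:student} gives examples with positive densities in every dimension.

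\bigskip
Section \ref{sec:def} defines aggregation and presents two models that have this property. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notations.} The $j$th column of a matrix $\Bb$ is $\Bb_{*j}$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_N$ is the $L^N$ norm. A random variable $Z$ has left-continuous quantile function $q_Z$, and $q_{\bw}(\tau|\bx)$ is the conditional quantile of $\bw^\top\bY$. The open upper and lower half-planes are $\C_+$ and $\C_-$. The constant $C$ may change from line to line.

\section{Portfolio Quantiles and Aggregating Models}\label{sec:def}

Let $m\ge2$. The covariates range over a nonempty, convex and relatively open subset $\cX$ of $\{\bx\in\R^p:x_1=1\}$, which may be arbitrarily small. A \emph{model} is a family of conditional laws of $\bY$, indexed by $\bx\in\cX$, that satisfies \eqref{eq:model} at every $\tau\in(0,1)$. The law at $\bx$ is that of
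\begin{align}
\bY(\bx)=\big(q_1(U_1|\bx),\dots,q_m(U_m|\bx)\big)^\top,\label{eq:rep}
\end{align}
where the $U_j$ are uniform on $(0,1)$. Their joint law is the \emph{copula} at $\bx$.

A portfolio $\bw\in\R^m$ is \emph{linear} if $q_{\bw}(\tau|\bx)$ is linear in $\bx$ for every $\tau$. The model \emph{aggregates} if all portfolios are linear. We require no relation between the coefficients of a portfolio and $\bG_\tau$.

Response $j$ is \emph{location-scale} if its law at every $\bx$ is that of
\begin{align}
\bx^\top\Bb_{*j}+(\bx^\top\Sb_{*j})Z_j,\qquad \bx^\top\Sb_{*j}>0,\label{eq:ls}
\end{align}
for a fixed random variable $Z_j$. Several responses have a \emph{common scale} if they are location-scale and their vectors $\Sb_{*j}$ are proportional.

Two models visibly aggregate. The first is
\begin{align}
\bY=\Bb^\top\bx+(\bx^\top\bm\gamma)\bm Z,\qquad
q_{\bw}(\tau|\bx)=\bx^\top\Bb\bw+(\bx^\top\bm\gamma)\,q_{\bw^\top\bm Z}(\tau),\label{eq:one}
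\end{align}
where $\bx^\top\bm\gamma>0$ and the law of $\bm Z$ does not depend on $\bx$. The second is \eqref{eq:ls} with independent standard Cauchy variables $Z_j$. There
\begin{align}
q_{\bw}(\tau|\bx)=\bx^\top\Bb\bw+\tan\{\pi(\tau-\tfrac12)\}\sum_{j=1}^m|w_j|\,\bx^\top\Sb_{*j},\label{eq:cau}
\end{align}
and $\Sb$ may have any rank.

\section{Theory}\label{sec:theory}

Section \ref{sec:ind} classifies the aggregating models with independent responses. Section \ref{sec:fix} treats a fixed copula and quantifies the failure of aggregation. Section \ref{sec:var} lets the copula depend on the covariates.

\subsection{Independent Responses}\label{sec:ind}

We use three assumptions.
\begin{itemize}
\item[(A1)] (Conditional densities) For every $j$ and $\bx$, the response $Y_j$ has a bounded Lipschitz density on $\R$, which is positive at $q_j(\tau|\bx)$ for all $\tau\in(0,1)$.
\item[(A2)] (Independence) The responses are independent given $\bx$.
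\item[(A3)] (Fixed copula) The copula does not depend on $\bx$, and its support is $[0,1]^m$.
\end{itemize}
Assumption (A1) is the density condition of CHY, taken at all levels and without uniformity in $\bx$. Assumption (A2) is the setting of their tuning rule and their simulations. It implies (A3).

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). The following are equivalent:
\begin{enumerate}
\item[(i)] the model aggregates;
\item[(ii)] every portfolio of two responses is linear;
\item[(iii)] the model is a common scale model \eqref{eq:one} or a Cauchy model \eqref{eq:cau}.
\end{enumerate}
\end{theorem}

The proof is in Sections \ref{pf:main} and \ref{pf:tech}. Neither the location-scale form nor any regularity of the tails is assumed. In model \eqref{eq:one} we have $\bG_\tau=\Bb+\bm\gamma\,(q_{Z_1}(\tau),\dots,q_{Z_m}(\tau))$, which gives the next statement.

\begin{corollary}\label{co:rank}
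Assume (A1) and (A2). Suppose that the model aggregates and that some response is not Cauchy. Then, for all $\tau\ne\tau'$,
\[
\rank(\bG_\tau-\bG_{\tau'})=1\qquad\text{and}\qquad|r_\tau-r_{\tau'}|\le1 .
\]
The factors of all levels together span a space of dimension at most $1+\min_\tau r_\tau$.
\end{corollary}

\begin{remark}[Two tails]
In their application, CHY find one factor at $\tau=0.01$ and one at $\tau=0.99$, and they plot the two loading vectors against each other. A difference of two rank one matrices has rank one only if their column spaces or their row spaces agree. Under Corollary \ref{co:rank}, therefore, either the two tail factors are proportional, or the population version of that plot lies on a line through the origin.
\end{remark}

The Cauchy law enters through the following characterization, which needs no regularity.

\begin{theorem}\label{thm:cauchy}
Let $\xi$ and $\zeta$ be independent and nondegenerate. Then
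\begin{align}
q_{\xi+s\zeta}(\tau)=q_\xi(\tau)+s\,q_\zeta(\tau)\qquad\text{for all }s>0,\ \tau\in(0,1)\label{eq:add}
\end{align}
if and only if both variables are Cauchy, with arbitrary locations and scales.
\end{theorem}

Section \ref{pf:cauchy} contains the proof. If $\xi$ and $\zeta$ have the same law, \eqref{eq:add} is strict $1$-stability and the conclusion is classical. The content of the theorem is that \eqref{eq:add} forces the two laws to be of the same type.

\subsection{A Fixed Copula and the Size of the Misspecification}\label{sec:fix}

Under (A3), let $\widetilde\bY(\cdot)$ be an independent copy of the random function \eqref{eq:rep}. For $\bx,\bx'\in\cX$ put $\bd=\bY(\bx)-\widetilde\bY(\bx)$ and $\bd'=\bY(\bx')-\widetilde\bY(\bx')$. We measure the nonlinearity of a portfolio by
\[
N_{\bw}=\int_0^1\Big|\tfrac12q_{\bw}(\tau|\bx)+\tfrac12q_{\bw}(\tau|\bx')-q_{\bw}\big(\tau\big|\tfrac{\bx+\bx'}2\big)\Big|\,d\tau .
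\]
Every linear quantile model for this portfolio has integrated absolute error at least $N_{\bw}/2$ at one of the three covariate values.

\begin{theorem}\label{thm:fix}
Assume (A1) and (A3).
\begin{enumerate}
\item[(i)] Suppose that a portfolio contains at least two responses, and that at most one of them has infinite absolute mean. The portfolio is linear if and only if the responses it contains have a common scale.
\item[(ii)] Suppose that all responses are integrable. Let $\vartheta$ be the angle between $\bd$ and $\bd'$, and let $\bw\sim\mathcal N(0,m^{-1}\Ib_m)$. Then
\begin{align}
\E N_{\bw}\ge(32\pi m)^{-1/2}\,\E\big[(\|\bd\|\wedge\|\bd'\|)(1-\cos\vartheta)\big].\label{eq:lower}
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:fix}. By part (i), Corollary \ref{co:rank} also holds for integrable responses under (A3). The bound \eqref{eq:lower} need not vanish in a large pool. For example, take i.i.d. innovations with finite variance and equal scales at $\bx$, and let half of the scales double at $\bx'$. As $m\to\infty$, the portfolio has a standard deviation of order one, $\|\bd\|$ is of order $\sqrt m$, and $\cos\vartheta\to3/\sqrt{10}$.

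One might hope to recover a factor structure by fixing one level and admitting nonlinear factors. This fails already for two location-scale responses.

\begin{proposition}\label{prop:inf}
Assume (A1) and (A2). Let $Y_1$ and $Y_2$ satisfy \eqref{eq:ls} with non-proportional scales and $\E|Z_2|<\infty$. Fix a level $\tau$ with $q_{Z_2}(\tau)\ne\E Z_2$. Then the conditional $\tau$-quantiles of $Y_1+wY_2$, $w>0$, have no representation $\sum_{k=1}^r\psi_k(w)f_k(\bx)$ with finite $r$, whatever the functions $\psi_k$ and $f_k$.
\end{proposition}

This is proved in Section \ref{pf:inf}.

\subsection{Covariate Dependent Copulas}\label{sec:var}

We now prescribe only the marginal model \eqref{eq:model}, and ask whether some dependence structure makes it aggregate.

\begin{theorem}\label{thm:light}
Assume (A1). Suppose that every response is location-scale, with $\E\exp(c|Z_j|)<\infty$ for some $c>0$. If the model aggregates, then the responses have a common scale, however the copula depends on $\bx$.
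\end{theorem}

No finite number of moments can replace the exponential moment. Let $t_\nu(\tau)$ be the quantile function of the Student law with $\nu$ degrees of freedom.

\begin{theorem}\label{thm:student}
Suppose that $\nu>0$ is not an even integer. Let $\Bb,\Sb\in\R^{p\times m}$, and let $\bx_0$ be a covariate value with $\bx_0^\top\Sb_{*j}>0$ for all $j$. On some neighborhood $\cX$ of $\bx_0$ there is an aggregating model that has positive joint densities on $\R^m$ and satisfies
\[
\bG_\tau=\Bb+t_\nu(\tau)\,\Sb\qquad\text{for all }\tau\in(0,1).
\]
\end{theorem}

The proofs are in Sections \ref{pf:light} and \ref{pf:student}. Both rest on the moment conditions for the Radon transform (Helgason, 1999): the $N$th moment of $\bw^\top\bY$ must be a polynomial in $\bw$. Light tails impose this for every $N$, and power tails for finitely many $N$.

\begin{remark}[Arbitrary factors at two levels]
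Take $\tau<\tau'$ and any two matrices with $\bx_0^\top\bG_{\tau,*j}<\bx_0^\top\bG_{\tau',*j}$ for all $j$. Solving for $\Bb$ and $\Sb$ shows that they occur together in a model of Theorem \ref{thm:student}. Thus two factors in one tail and six in the other, as in the simulations of CHY, are compatible with aggregation and finite variance. By Theorem \ref{thm:fix}, the copula of this model varies with the covariates.
\end{remark}

\section{Conclusions and Future Works}\label{sec:conc}

Level dependent factors are in general a property of the chosen responses, and their portfolios do not inherit the model. For independent responses, aggregation allows one scale factor unless the responses are Cauchy. A covariate dependent copula removes this restriction locally for Student responses, but not for Gaussian ones.

Three questions remain open. When the means are infinite, our proof of Theorem \ref{thm:main} uses short positions, and we do not know whether long portfolios suffice. Theorem \ref{thm:student} does not quantify its neighborhood, and its construction excludes even $\nu$. Lastly, independent symmetric stable responses of index $1/k$, for an integer $k\geq1$, have the portfolio scale $\{\sum_j(|w_j|\bx^\top\Sb_{*j})^{1/k}\}^k$, and hence finitely many nonlinear factors. It would be interesting to classify all models with this weaker property.

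\appendix
\section*{\centering APPENDIX}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}

\subsection{Preliminary Facts}\label{pf:pre}

We use the standard fact that the quantile coupling minimizes every $L^N$ distance: $\|q_Z-q_{Z'}\|_N\le\|Z-Z'\|_N$ for $N\ge1$.

Assume (A1). Fix $\bx_0\in\cX$ and a vector $\bv$ such that $\bx_t=\bx_0+t\bv\in\cX$ for $|t|\le1$. For a response $j$, let $F_t$ and $f_t$ be its distribution function and density at $\bx_t$. Write $F=F_0$ and $f=f_0$. On the open interval $J=\{0<F<1\}$ define $b(y)=\bv^\top\bG_{F(y),*j}$. By \eqref{eq:model} and the inverse function theorem, $b$ is continuously differentiable and
\begin{align}
F_t\{y+tb(y)\}=F(y),\qquad f_t\{y+tb(y)\}\{1+tb'(y)\}=f(y).\label{eq:line}
\end{align}
Taking $t=\pm1$ shows that $|b'|<1$ and that $b'$ is locally Lipschitz.

The function $b$ is linear in $\bv$, which has two consequences. First, $q_j(\cdot|\bx)$ is a Lipschitz function of $q_j(\cdot|\bx_0)$ for every $\bx$, so integrability of $Y_j$ does not depend on $\bx$. Second, if $b$ is affine in $y$ for every such $\bv$, then response $j$ is location-scale.

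\begin{lemma}\label{lem:add}
Let $Z_1,Z_2$ be possibly dependent variables with continuous quantile functions. Let $\sigma_1,\sigma_2$ be positive affine functions on an open interval, with nonconstant ratio. Suppose that, for every $w>0$, all quantiles of $\sigma_1(t)Z_1+w\sigma_2(t)Z_2$ are affine in $t$. Then $q_{Z_1+sZ_2}=q_{Z_1}+sq_{Z_2}$ for all $s>0$.
\end{lemma}

\begin{proof}
Fix $\tau$ and put $h(s)=q_{Z_1+sZ_2}(\tau)$. The affine function $\sigma_1h(w\sigma_2/\sigma_1)$ is a linear combination of $\sigma_1$ and $\sigma_2$. Hence $h$ is affine on the range of $w\sigma_2/\sigma_1$. These open intervals cover $(0,\infty)$, so $h$ is affine. By weak convergence, $h(s)\to q_{Z_1}(\tau)$ as $s\to0$ and $h(s)/s\to q_{Z_2}(\tau)$ as $s\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cauchy}}\label{pf:cauchy}

Sufficiency is clear. For necessity we use the following classical facts (Garnett, 2007, Chapters I and II).
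\begin{itemize}
\item[(a)] (F. and M. Riesz) If a finite complex measure $\lambda$ on $\R$ satisfies $\int e^{iay}\lambda(dy)=0$ for all $a\ge0$, then it has a density, which is the boundary function of an element of $H^1(\C_+)$.
\item[(b)] The quotients of bounded holomorphic functions on $\C_+$ form a field $\mathcal N$ that contains $H^1(\C_+)$. A nonzero element of $\mathcal N$ has finite and nonzero nontangential limits almost everywhere.
\item[(c)] A bounded harmonic function on $\C_+$ is determined by its almost everywhere boundary values.
\end{itemize}
Let $U$ be uniform on $(0,1)$, and put $\tilde\xi=q_\xi(U)$ and $\tilde\zeta=q_\zeta(U)$. By \eqref{eq:add}, $\tilde\xi+s\tilde\zeta$ has the law of $\xi+s\zeta$. In terms of characteristic functions,
\begin{align}
\E e^{ia\tilde\xi+ic\tilde\zeta}=\phi_\xi(a)\phi_\zeta(c),\qquad a,c\ge0.\label{eq:quad}
\end{align}

\emph{Step 1: There are no atoms.} Suppose that $\xi$ has an atom at $y_0$. Multiply \eqref{eq:quad} by $e^{-iay_0}$, average over $a\in[0,T]$, and let $T\to\infty$. This gives
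\[
\E[e^{ic\tilde\zeta}\mid\tilde\xi=y_0]=\phi_\zeta(c)
\]
for $c\ge0$, and by conjugation for all $c$. So $\tilde\zeta$ is independent of the event $\{\tilde\xi=y_0\}=\{U\in I\}$, where $I$ is an interval of length less than one.

Suppose that $\inf I>0$; the case $\sup I<1$ is symmetric. The function $q_\zeta$ has the same essential infimum on $I$ as on $(0,1)$, so it is constant on $(0,\inf I)$. Thus $\tilde\zeta$ has an atom whose event is $\{U\le u\}$ for some $u\in(0,1)$. With the roles exchanged, the previous argument shows that $\tilde\xi$ is independent of $\{U\le u\}$. A monotone function of $U$ with this property is constant, which is a contradiction. Hence $\xi$, and likewise $\zeta$, has no atoms. In particular $\tilde\zeta=v(\tilde\xi)$ for a nondecreasing function $v$.

\emph{Step 2: The function $v$ extends to $\C_+$.} Let $\mu$ be the law of $\xi$. Let $\rho$ be a rational function that is bounded on $\R$ and has all its poles in $\C_-$. By partial fractions, $\rho(y)=\int_{[0,\infty)}e^{icy}\kappa(dc)$ for a finite complex measure $\kappa$. Integrating \eqref{eq:quad} against $\kappa$ and applying (a), we obtain
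\begin{align}
\{\rho(v)-\E\rho(\zeta)\}\,\mu\quad\text{has a density in }H^1(\C_+).\label{eq:H1}
\end{align}
Choose $\rho_0(y)=P(y)/(y+i)^3$, with $P\ne0$ of degree at most two, such that $\E\rho_0(\zeta)=\E[\zeta\rho_0(\zeta)]=0$. This imposes two linear conditions on three coefficients. Since $\zeta$ has no atoms, $\rho_0(v)\ne0$ holds $\mu$-almost everywhere. By \eqref{eq:H1} and (b), $\mu$ has an almost everywhere positive density $f$, and both $\rho_0(v)f$ and $v\rho_0(v)f$ lie in $H^1(\C_+)$. Their quotient extends $v$ to a nonconstant element of $\mathcal N$. Dividing the first function by $\rho_0(v)$ extends $f$ to a nonzero element of $\mathcal N$.

\emph{Step 3: The function $v$ is affine.} Suppose that the extension of $v$ takes a value in $\C_-$. Then there is $\omega\in\C_+$ at which $z=v(\omega)\in\C_-$ and $f(\omega)$ is finite and nonzero. The function
\[
\big\{(v-z)^{-1}-\E(\zeta-z)^{-1}\big\}f\in\mathcal N
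\]
has a pole at $\omega$. By \eqref{eq:H1} and (b) it coincides with an element of $H^1(\C_+)$, which is impossible. The open mapping theorem now gives $v(\C_+)\subset\C_+$.

Let $y_1$ and $c_1$ be medians of $\xi$ and $\zeta$. The bounded harmonic function $\arg(v-c_1)$ has boundary values $\pi$ on $(-\infty,y_1)$ and $0$ on $(y_1,\infty)$. By (c) it equals $\arg(\omega-y_1)$. Hence $v(\omega)=c_1+\lambda(\omega-y_1)$ for a constant $\lambda>0$.

Equation \eqref{eq:quad} now reads $\phi_\xi(a+\lambda c)=\phi_\xi(a)\phi_\xi(\lambda c)$ for $a,c\ge0$. So $\phi_\xi$ is an exponential function on $[0,\infty)$. Therefore $\xi$ is Cauchy, and so is $\zeta$. \qed

\subsection{Proof of Theorem \ref{thm:fix}}\label{pf:fix}

(i) Sufficiency follows from \eqref{eq:one}. For necessity put $L_{\bx}=\bw^\top\bY(\bx)$. Let $R_{\bx}=w_jY_j(\bx)$ if response $j$ is in the portfolio and is not integrable, and let $R_{\bx}=0$ if there is no such response. A tilde denotes an independent copy. Let $L^*_{\bx}$ and $R^*_{\bx}$ be the quantile functions of $L_{\bx}$ and $R_{\bx}$, evaluated at one common uniform variable. Both $L_{\bx}-R_{\bx}$ and $L^*_{\bx}-R^*_{\bx}$ are integrable. We claim that
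\begin{align}
\E\big[|L_{\bx}-\tilde L_{\bx}|-|R_{\bx}-\tilde R_{\bx}|\big]
=\E\big[|L^*_{\bx}-\tilde L^*_{\bx}|-|R^*_{\bx}-\tilde R^*_{\bx}|\big].\label{eq:gini}
\end{align}
Indeed, the identity holds when all four absolute values are truncated at $M$, and dominated convergence applies as $M\to\infty$. That such a difference does not depend on the coupling is an observation of Simons (1977).

The last three absolute values in \eqref{eq:gini} are linear in $\bx$ for every outcome, because their arguments are linear and keep their signs. The first is convex. Evaluating \eqref{eq:gini} at $\bx$, $\bx'$ and their midpoint gives
\[
\E\big[|\bw^\top\bd|+|\bw^\top\bd'|-|\bw^\top(\bd+\bd')|\big]=0 .
\]
Hence $(\bw^\top\bd)(\bw^\top\bd')\ge0$ almost surely. Put $G_{\bx}(u)=\sum_jw_jq_j(u_j|\bx)$. By continuity and (A3),
\[
\{G_{\bx}(u)-G_{\bx}(\tilde u)\}\{G_{\bx'}(u)-G_{\bx'}(\tilde u)\}\ge0\qquad\text{for all }u,\tilde u\in(0,1)^m .
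\]
Letting $\tilde u\to u$ from every direction shows that $\nabla G_{\bx}(u)$ and $\nabla G_{\bx'}(u)$ are parallel. So the ratio of derivatives $q_j'(u_j|\bx')/q_j'(u_j|\bx)$ is the same for all $j$ with $w_j\ne0$. There are at least two such $j$, and their coordinates vary separately. The ratio is therefore free of $u$ as well. Fixing $\bx$ and integrating from $1/2$ to $\tau$ gives
\[
q_j(\tau|\bx')=q_j(\tfrac12|\bx')+\sigma(\bx')\{q_j(\tau|\bx)-q_j(\tfrac12|\bx)\},
\]
with one positive function $\sigma$. This identity also shows that $\sigma$ is linear.

(ii) For integrable $Z$ we have $\E|Z-\tilde Z|=2\int_0^1(2\tau-1)q_Z(\tau)d\tau$. For fixed $\bw$ it follows that
\[
N_{\bw}\ge\tfrac14\,\E\big[|\bw^\top\bd|+|\bw^\top\bd'|-|\bw^\top(\bd+\bd')|\big].
\]
Averaging over $\bw$ replaces each $|\bw^\top\bm a|$ by $\{2/(\pi m)\}^{1/2}\|\bm a\|$. Finally,
\[
\|\bd\|+\|\bd'\|-\|\bd+\bd'\|=\frac{2\|\bd\|\|\bd'\|(1-\cos\vartheta)}{\|\bd\|+\|\bd'\|+\|\bd+\bd'\|}\ge\tfrac12(\|\bd\|\wedge\|\bd'\|)(1-\cos\vartheta),
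\]
which proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Only the implication from (ii) to (iii) needs proof. Its main step is the following lemma, proved in Section \ref{pf:tech}.

\begin{lemma}\label{lem:key}
Assume (A1) and (A2). If $Y_2$ is not integrable and $Y_1+\vep Y_2$ is linear for all sufficiently small $|\vep|$, then $Y_1$ is location-scale.
\end{lemma}

Take any two responses. If one of them is integrable, they have a common scale by Theorem \ref{thm:fix}(i). Otherwise both are location-scale by Lemma \ref{lem:key}. If their scales are not proportional, subtract the locations and restrict to a segment of $\cX$ on which the ratio of the scales varies. Lemma \ref{lem:add} and Theorem \ref{thm:cauchy} then show that both responses are Cauchy.

Thus all responses are location-scale. If all scales are proportional, we have \eqref{eq:one}. If not, every response has a partner with a non-proportional scale, and we have \eqref{eq:cau}. \qed

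\subsection{Technical Details for Theorem \ref{thm:main}}\label{pf:tech}

The tail of $Y_2$ need not be regularly varying. The next lemma produces an exact power law by averaging over scales, in the spirit of the P\'olya peak arguments of function theory.

\begin{lemma}\label{lem:avg}
Let $V>0$ and $\Theta\in[-1,1]$ be random variables with $\E V=\infty$, and put $\eta(\vep)=\E(\vep V\wedge1)$. There are $\alpha\in[0,1]$ and a probability measure $\Pi$ on $[-1,1]$, depending only on the law of $(V,\Theta)$, with the following property. Suppose that a measurable function $e$ and a continuous function $k$ on $(0,\infty)\times[-1,1]$ satisfy
\begin{gather*}
0\le e(z)\le C(z\wedge1),\qquad\int_0^\infty e(z)\frac{dz}z<\infty,\qquad|k(z,\theta)|\le C\{z^2\wedge e(z)\},\\
|\E k(\vep V,\Theta)|\le C\eta(\vep)\,\E e(\vep V)\qquad\text{for all small }\vep>0.
\end{gather*}
Then $\iint k(z,\theta)z^{-1-\alpha}\,dz\,\Pi(d\theta)=0$.
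\end{lemma}

\begin{proof}
Let $\alpha=\sup\{a\ge0:\E V^a<\infty\}$. For $n\ge4$ put $\alpha_n^+=\alpha+1/n$, $\alpha_n^-=(\alpha-1/n)\vee0$ and
\[
W_n(v)=v^{\alpha_n^+}\wedge L_nv^{\alpha_n^-}.
\]
The number $M_n=\E W_n(V)$ is finite. By monotone convergence we may choose $L_n$ so that $M_n\ge n$. Define $\Pi_n(A)=M_n^{-1}\E[W_n(V)\mathbf 1\{\Theta\in A\}]$, and pass to a subsequence along which $\Pi_n$ converges weakly to some $\Pi$. By a change of variables,
\begin{align}
\frac1{M_n}\int_0^\infty\E k(\vep V,\Theta)\,W_n(1/\vep)\frac{d\vep}\vep
=\frac1{M_n}\E\int_0^\infty k(z,\Theta)W_n(V/z)\frac{dz}z.\label{eq:avg}
\end{align}
The ratio $W_n(V/z)/W_n(V)$ lies between $z^{-\alpha_n^+}$ and $z^{-\alpha_n^-}$. Both are at most $1\vee z^{-5/4}$, and both tend to $z^{-\alpha}$. The bound on $k$ therefore justifies Fubini's theorem in \eqref{eq:avg}. By dominated convergence, the right side tends to $\iint kz^{-1-\alpha}dz\,d\Pi$.

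Now consider the left side, and fix a small $\vep_0\in(0,1)$. The range $\vep\ge\vep_0$ contributes at most $CM_n^{-1}\vep_0^{-2}\int e(z)dz/z$, which tends to zero. If $\alpha<1$, the range $\vep<\vep_0$ contributes, for large $n$, at most
\[
C\eta(\vep_0)\int_0^\infty e(z)\{1\vee z^{-(1+\alpha)/2}\}\frac{dz}z\le C\eta(\vep_0),
\]
and $\eta(\vep_0)\to0$ as $\vep_0\to0$. If $\alpha=1$, then $\E e(\vep V)\le C\eta(\vep)\le C\vep^{3/4}$. The same range then contributes at most $CM_n^{-1}\int_0^1\vep^{3/2-5/4}d\vep/\vep$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Use the notation of Section \ref{pf:pre} for response 1, and let $\mu$ be its law at $\bx_0$. We must show that $b$ is affine. For $y,u\in J$ define the chord slope
\[
s(y,u)=\frac{b(y)-b(u)}{y-u}\in[-1,1],\qquad s(y,y)=b'(y).
\]
Subtracting from $Y_2$ its conditional median preserves linearity. By Section \ref{pf:pre} applied to response 2, we may then write $Y_2(\bx_t)=V(1+t\Theta)$. Here $|\Theta|\le1$, $\E|V|=\infty$, $V\neq0$ almost surely, and $(V,\Theta)$ is independent of response 1. Let $\eta$, $\alpha$ and $\Pi$ be given by Lemma \ref{lem:avg} for $(|V|,\Theta)$. Put $\bar\theta=\int\theta\,\Pi(d\theta)$.

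\emph{Step 1: Linearization.} Fix $y\in J$ and $0<|t|\le1/2$; constants may depend on both. Put $y_t=y+tb(y)$ and
\[
d_t(z,\theta)=F_t\{y_t-z(1+t\theta)\}-F(y-z),\qquad R(u)=\frac{1+t\theta}{1+ts(y,u)}\in[\tfrac13,3].
\]
The law $F_t$ is the image of $\mu$ under $u\mapsto u+tb(u)$, so
\begin{align}
d_t(z,\theta)=\mu\{u:y-u\ge zR(u)\}-\mu\{u:y-u\ge z\}.\label{eq:d}
\end{align}
Hence $|d_t(z,\theta)|\le e(|z|)$, where $e(z)=\mu\{u:z/3\le|y-u|\le3z\}$. We have $e(z)\le C(z\wedge1)$ and $\int e(z)dz/z=\log9$. The symmetrized function $\bar d_t(z,\theta)=d_t(z,\theta)+d_t(-z,\theta)$ also satisfies $|\bar d_t|\le Cz^2$, because $F_t(y_t)=F(y)$ and the densities are Lipschitz.

Let $H_t$ be the distribution function of $Y_1+\vep Y_2$ at $\bx_t$. Abbreviate $\eta=\eta(|\vep|)$ and $\bar e=\E e(|\vep V|)\le C\eta$. Then
\[
\sup_u|H_t'(u)-f_t(u)|\le C\eta,\qquad H_t(y_t)-H_0(y)=\E d_t(\vep V,\Theta)=O(\bar e).
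\]
For small $|\vep|$, the density $H_t'$ is thus bounded below on a fixed neighborhood of $y_t$, and the same holds at $t=0$. So the quantile of level $H_0(y)$ equals $y$ at $\bx_0$. By linearity it equals $y_t+t\kappa_\vep$ at $\bx_t$, where $\kappa_\vep$ does not depend on $t$. The equation $H_t(y_t+t\kappa_\vep)=H_0(y)$ gives $t\kappa_\vep=O(\bar e)$. The mean value theorem and \eqref{eq:line} then give
\begin{align}
\frac{1+tb'(y)}t\,\E d_t(\vep V,\Theta)=-\kappa_\vep f(y)+O(\eta\bar e).\label{eq:lin}
\end{align}

\emph{Step 2: The limit equation.} Add \eqref{eq:lin} for $\vep$ and $-\vep$, and subtract the same sum at a second value $t'$. The terms in $\kappa_{\pm\vep}$ cancel. Lemma \ref{lem:avg} therefore applies to
\[
k=\frac{1+tb'(y)}t\,\bar d_t-\frac{1+t'b'(y)}{t'}\,\bar d_{t'}.
\]
Consequently there is a number $g(y)$ such that
\begin{align}
I_y(t):=\iint\bar d_t(z,\theta)z^{-1-\alpha}dz\,\Pi(d\theta)=\frac{g(y)\,t}{1+tb'(y)},\qquad|t|\le\tfrac12.\label{eq:I}
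\end{align}
Let $h_\alpha(R)=(R^\alpha-1)/\alpha$ for $\alpha>0$, and let $h_0(R)=\log R$. Inserting \eqref{eq:d} and integrating over $z>0$ first, we obtain
\begin{align}
I_y(t)=\int\frac{\sgn(u-y)}{|u-y|^\alpha}\int h_\alpha\Big(\frac{1+t\theta}{1+ts(y,u)}\Big)\Pi(d\theta)\,\mu(du).\label{eq:kernel}
\end{align}
For $\alpha<1$ the integrals converge absolutely. For $\alpha=1$, the outer integral is a principal value at $u=y$. To verify this, restrict \eqref{eq:I} to $z>\delta$. With $\ell=|u-y|$, the kernel $(R-1)/\ell$ is then replaced by $(\delta^{-1}\wedge R/\ell)-(\delta^{-1}\wedge1/\ell)$. This is bounded by $2/\ell$ and is $\ell^{-1}$-Lipschitz in $R$. Both $R(u)$ and $f(u)$ are Lipschitz near $y$. After pairing $u=y+\ell$ with $u=y-\ell$, the integrand is therefore bounded near $\ell=0$, and dominated convergence applies as $\delta\to0$.

\emph{Step 3: The case $\alpha<1$.} Let $\Omega=\C\setminus\{t\in\R:|t|\ge1\}$. For $t\in\Omega$, the segment $\{1+t\lambda:-1\le\lambda\le1\}$ misses the origin, so $R\notin(-\infty,0]$. With principal branches, \eqref{eq:kernel} is holomorphic on $\Omega$. It therefore equals $g(y)t/\{1+tb'(y)\}$ throughout $\Omega$.

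For $t\in\C_+$ and $\lambda\in[-1,1]$ we have $\operatorname{Im}t/|t|\le|1+t\lambda|\le1+|t|$. Hence
\[
|I_y(t)|\le C\Big\{\frac{|t|(1+|t|)}{\operatorname{Im}t}\Big\}^{\alpha\vee(1/2)}.
\]
The exponent is less than one. If $b'(y)\ne0$, this bound excludes a pole at $t=-1/b'(y)$. If $b'(y)=0$, it excludes linear growth along the imaginary axis. In both cases $g(y)=0$.

Put $\tilde b(u)=b(u)-\bar\theta u$. The equation $I_y'(0)=0$ reads
\[
\int\frac{\tilde b(u)-\tilde b(y)}{|u-y|^{1+\alpha}}\,\mu(du)=0\qquad\text{for every }y\in J.
\]
Multiply by $\arctan\tilde b(y)$ and integrate against $\mu(dy)$. The double integral converges absolutely, since $\tilde b$ is Lipschitz and $f$ is bounded. Symmetrizing gives
\[
\iint\frac{\{\tilde b(u)-\tilde b(y)\}\{\arctan\tilde b(u)-\arctan\tilde b(y)\}}{|u-y|^{1+\alpha}}\,\mu(du)\mu(dy)=0.
\]
The integrand is nonnegative, so $\tilde b$ is constant and $b$ is affine.

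\emph{Step 4: The case $\alpha=1$.} Write $s=s(y,u)$. For $u\neq y$ we have $\partial_ys=\{b'(y)-s\}/(y-u)$, which is bounded in $u$, locally uniformly in $y$. Also
\[
h_1(R)=\frac{t(\theta-s)}{1+ts},\qquad\frac{1+tb'(y)}{1+ts}=1+\frac{t\{b'(y)-s\}}{1+ts}.
\]
Equations \eqref{eq:I} and \eqref{eq:kernel} thus give, for $0<|t|\le1/2$,
\[
g(y)=\text{p.v.}\!\int\frac{\bar\theta-s}{u-y}\,\mu(du)+t\int\frac{s-\bar\theta}{1+ts}\,\partial_ys\;\mu(du).
\]
Comparing powers of $t$ shows that $\int(s-\bar\theta)s^n\,\partial_ys\,\mu(du)=0$ for all $n\ge0$. Hence $\int\varphi\{s(y,u)\}\mu(du)$ is constant in $y\in J$ for every polynomial $\varphi$ with $\varphi'(\bar\theta)=0$. These polynomials form an algebra that contains $1$ and $(s-\bar\theta)^3$, so they are dense in $C[-1,1]$. We conclude that the law $Q$ of $s(y,\cdot)$ under $\mu$ does not depend on $y$.

Suppose that $J$ is unbounded. Since $|s(y,u)-s(y,u')|\le2|u-u'|/|y-u|$, letting $|y|\to\infty$ shows that $Q$ is a point mass. So $b$ is affine.

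Suppose that $J$ is bounded, and extend $b$ continuously to its closure $\bar J$. For every $y\in J$, the support of $Q$ is the range of the continuous function $s(y,\cdot)$ on $\bar J$. Let $s^*$ be the largest point of this support. Then $b'\le s^*$ on $J$, and for each $y$ there is $u\in\bar J$ with $s(y,u)=s^*$. Either $u=y$, or $s(y,u)$ is the average of $b'$ between $y$ and $u$. By continuity, $b'(y)=s^*$ in both cases. So $b$ is again affine.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inf}}\label{pf:inf}

The function $h(s)=q_{Z_1+sZ_2}(\tau)$ is continuous on $[0,\infty)$, and $h(s)/s\to q_{Z_2}(\tau)$ as $s\to\infty$. Let $F$ be the distribution function of $Z_1$. The identity $\E F\{h(s)-sZ_2\}=\tau$ and (A1) give $h(s)-h(0)=O(s)$. Dominated convergence then gives $\{h(s)-h(0)\}/s\to\E Z_2$ as $s\to0$. This is the usual sensitivity formula for value-at-risk (Gouri\'eroux, Laurent and Scaillet, 2000).

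Suppose that a finite representation exists. Subtract the locations and divide by the first scale. The functions $w\mapsto h(\rho w)$, with $\rho$ in an interval of scale ratios, then span a finite-dimensional space. So the translates of $H(u)=h(e^u)$ over an interval span a finite-dimensional space. This space is closed among distributions, so it contains all derivatives of an interior translate. Therefore $H$ solves a linear differential equation with constant coefficients and is an exponential polynomial.

The exponential polynomial $e^{-u}\{H(u)-h(0)\}$ has finite limits at both ends of $\R$. Being bounded, it is a trigonometric polynomial, and having a limit, it is constant. But its limits $\E Z_2$ and $q_{Z_2}(\tau)$ differ. \qed

\subsection{Proof of Theorem \ref{thm:light}}\label{pf:light}

Subtract the locations. Suppose that the scales $\sigma_1(t),\sigma_2(t)$ of two responses have a nonconstant ratio along a segment $\bx_t$. They form a basis of the affine functions of $t$. For a portfolio $\bw\in\R^2$ of these responses we can therefore write
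\[
q_{\bw}(\tau|\bx_t)=\sigma_1(t)A_{\bw}(\tau)+\sigma_2(t)B_{\bw}(\tau),
\]
where $A_{\bw},B_{\bw}\in L^N(0,1)$ for all $N$. For a positive integer $N$ this gives
\begin{align}
\E[(w_1Y_1+w_2Y_2)^N|\bx_t]=\sum_{l=0}^N\binom Nl\sigma_1^{N-l}\sigma_2^l\,P_l(\bw),\qquad P_l(\bw)=\int_0^1A_{\bw}^{N-l}B_{\bw}^l\,d\tau.\label{eq:mom}
\end{align}
The functions $\sigma_1^{N-l}\sigma_2^l$ are linearly independent, so every $P_l$ is a homogeneous polynomial of degree $N$.

For $\bw=(1,\vep)$, the quantile coupling inequality gives
\[
\|\sigma_1(t)(A_{\bw}-q_{Z_1})+\sigma_2(t)B_{\bw}\|_N\le|\vep|\,\sigma_2(t)\|Z_2\|_N .
\]
Using two values of $t$, we get $\|A_{\bw}\|_N=O(1)$ and $\|B_{\bw}\|_N=O(|\vep|)$ as $\vep\to0$. By H\"older's inequality, $P_l(1,\vep)=O(|\vep|^l)$. Symmetrically, $P_l(\vep,1)=O(|\vep|^{N-l})$. Hence $P_l$ is a multiple of $w_1^{N-l}w_2^l$.

By \eqref{eq:mom}, all mixed moments of $(Z_1,Z_2)=(Y_1/\sigma_1,Y_2/\sigma_2)$ are free of $t$. Because of the exponential moments, the joint law of this pair is free of $t$ too. Lemma \ref{lem:add} now applies to $(Z_1,Z_2)$ and to $(Z_1,-Z_2)$. Each of $Z_1\pm Z_2$ thus has the law of a comonotone sum of nondegenerate variables, whose variance exceeds $\operatorname{Var}Z_1+\operatorname{Var}Z_2$. This contradicts the parallelogram identity. \qed

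\subsection{Proof of Theorem \ref{thm:student}}\label{pf:student}

Let $k$ be the largest integer less than $\nu$. Let $(Z,\bm\xi)\in\R\times\R^m$ have the spherical Student law with $\nu$ degrees of freedom, and let $f$ be the density of $Z$. We first replace $\bm\xi$ by a function of $Z$, using a chattering argument of Lyapunov type.

\begin{lemma}\label{lem:g}
There is an even, smooth and compactly supported function $\bm g:\R\to\R^m$ such that $(Z,\bm g(Z))$ and $(Z,\bm\xi)$ have the same mixed moments up to total order $k$.
\end{lemma}

\begin{proof}
If $k=0$, take $\bm g=0$. Otherwise let $\Phi(z,\bv)$ be the vector of monomials $z^a\bv^\beta$ with $a$ even, $\beta\ne0$ and $a+|\beta|\le k$. For even $\bm g$ the other moments agree automatically. We must attain $M^*=\E\Phi(Z,\bm\xi)$.

Let $\mathcal C$ be the convex set of finite sums $\sum_l\int p_l(z)\Phi(z,\bv_l)f(z)dz$. Here $\bv_l\in\R^m$, and the $p_l\ge0$ are even, measurable and compactly supported, with $\sum_lp_l\le1$. Note that $\Phi(z,0)=0$. For any vector $\bm c\ne0$, monotone convergence gives
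\[
\sup_{M\in\mathcal C}\bm c^\top M=\E\sup_{\bv}\bm c^\top\Phi(Z,\bv)>\bm c^\top M^*.
\]
The inequality is strict because $\bm c^\top\Phi(Z,\cdot)$ is almost surely a nonconstant polynomial, and $\bm\xi$ has a positive density given $Z$. So $M^*$ is interior to $\mathcal C$.

Take a simplex $\Sigma\subset\mathcal C$ with $M^*$ in its interior. Mixing the representations of its vertices represents every $M\in\Sigma$ by fixed points $\bv_l$ and by weights $p_l^M$ that are affine in $M$. Cut $[0,\infty)$ into intervals $I$ of length $h$. In each $I$, assign the values $\bv_l$ to consecutive subintervals of lengths $\int_Ip_l^M$, and assign zero to the remainder. Extend this step function evenly, and convolve it with an even mollifier of width $h^2$. Call the result $\bm g_M$.

These functions are uniformly bounded and have uniformly bounded supports. Mollification changes them on a set of measure $O(h)$. Hence $T(M)=\E\Phi\{Z,\bm g_M(Z)\}$ is continuous and equals $M+O(h)$, uniformly on $\Sigma$. For small $h$, the map $M\mapsto M^*+M-T(M)$ sends $\Sigma$ into itself. At a fixed point, given by Brouwer's theorem, $T(M)=M^*$.
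\end{proof}

\emph{Step 1: The candidate.} After subtracting the locations and rescaling the responses, we may assume that $\Bb=0$ and $\bx_0^\top\Sb_{*j}=1$ for all $j$. Put $\Db=\operatorname{diag}(\Sb^\top\bx)$ and $\delta=\|\Db-\Ib_m\|$. For a unit vector $\bw$ define
\[
G_{\bw}(z)=\bw^\top\Db\big\{z\bw+(\Ib_m-\bw\bw^\top)\bm g(z)\big\}.
\]
This is linear in $\bx$, and $G_{-\bw}(-z)=-G_{\bw}(z)$. For the $j$th coordinate vector it equals $(\bx^\top\Sb_{*j})z$. At $\Db=\Ib_m$ it equals $z$, so $G_{\bw}'\ge1/2$ for all $\bw$ when $\delta$ is small. Define
\[
\phi(r\bw)=\E\exp\{irG_{\bw}(Z)\},\qquad r\in\R,\ \|\bw\|=1,
\]
which is consistent by the parity relation. It suffices to show that $\phi$ is the characteristic function of a positive density. Under that density, $\bw^\top\bY$ has the quantiles $G_{\bw}\{t_\nu(\tau)\}$, which are linear in $\bx$ and give the required marginals.

\emph{Step 2: Comparison with a Student law.} Let $\psi$ be the characteristic function of $Z$. It is a multiple of $|r|^{\nu/2}K_{\nu/2}(\sqrt\nu|r|)$, where $K$ is the modified Bessel function. So $\psi$ and its derivatives decay exponentially. Since $\nu/2$ is not an integer, $\psi(r)=A(r^2)+|r|^\nu B(r^2)$ with entire functions $A$ and $B$.

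The characteristic function of $\Db\bm\xi$ is $\psi(\|\Db\bm\omega\|)$. Put $\Delta(\bm\omega)=\phi(\bm\omega)-\psi(\|\Db\bm\omega\|)$. Let $a=\bw^\top\Db\bw$, and let $\chi$ be a smooth compactly supported function equal to one on the support of $\bm g$. Then
\[
\Delta(r\bw)=\psi(ra)-\psi(r\|\Db\bw\|)+\int\chi(z)\{e^{irG_{\bw}(z)}-e^{iraz}\}f(z)\,dz.
\]
The integral is smooth in $(r,\bw,\Db)$. Neither phase has a stationary point, so the integral and all its derivatives decay faster than any power of $r$. For $r\ge0$ we can write $\Delta(r\bw)=E_1+r^\nu E_2$, where $E_1$ and $E_2$ are smooth in $(r,\bw,\Db)$ and vanish at $\Db=\Ib_m$.

The linear map $(z,\bv)\mapsto z\bw+(\Ib_m-\bw\bw^\top)\bv$ has orthonormal rows, so it sends the law of $(Z,\bm\xi)$ to that of $\bm\xi$. By Lemma \ref{lem:g}, $G_{\bw}(Z)$ and $\bw^\top\Db\bm\xi$ have the same first $k$ moments. Thus $\Delta(r\bw)=o(r^k)$ as $r\to0$. Since $\nu>k$, it follows that $E_1$ is $r^{k+1}$ times a smooth function that vanishes at $\Db=\Ib_m$. Using $k+1\ge\nu$ and the mean value theorem in $\Db$, we obtain
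\begin{align}
|\partial^\beta\Delta(\bm\omega)|\le C_{\beta,N}\,\delta\,\|\bm\omega\|^{\nu-|\beta|}(1+\|\bm\omega\|)^{-N},\qquad\bm\omega\ne0,\label{eq:symbol}
\end{align}
for every multi-index $\beta$ and every $N$.

\emph{Step 3: Positivity.} Split $\Delta$ by a smooth dyadic partition of unity, and fix an integer $N>m+\nu$. By \eqref{eq:symbol} and integration by parts, the piece on $\|\bm\omega\|\asymp2^l$ has an inverse Fourier transform bounded by
\[
C\delta\,2^{l(m+\nu)}(1+2^l)^{-N}(1+2^l\|\bm y\|)^{-N}.
\]
Summing over $l\in\mathbb Z$ bounds the inverse transform of $\Delta$ by $C\delta(1+\|\bm y\|)^{-m-\nu}$. This transform is real, because $\Delta(-\bm\omega)=\overline{\Delta(\bm\omega)}$. The density of $\Db\bm\xi$ is at least $c(1+\|\bm y\|)^{-m-\nu}$, with $c>0$ uniform over $\delta\le1/2$. For small $\delta$, the inverse transform of $\phi$ is therefore positive and integrable. Its integral is $\phi(0)=1$. \qed

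\end{document}
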